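\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{rem}{Remark}

\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\Q{\mathbb Q}
\newcommand\one{\mathbf 1}
\newcommand\diag{\operatorname{diag}}

\begin{document}

\title[Limits of tree identifiability]{The limits of tree identifiability for covarion models on four taxa}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Allman and Rhodes showed that a covarion model with $\kappa$ bases and $m<\kappa$ rate classes generically determines the topology of a four-taxon tree. We ask how large $m$ can be.

Let $\kappa\ge4$. With arbitrary reversible switching between classes, the limit has order $\kappa^2$: the topology is identifiable outside a set of measure zero if $m\le(\kappa-1)(\kappa-2)$, and identifiability fails on an open set if $m\ge60\kappa^2$. With Galtier's switching process and free class rates and frequencies, we find the limit exactly. For DNA it is $100$ classes. We also show that, with two bases of equal frequency, the Tuffley--Steel model fails to identify the four-taxon tree on an open set of its remaining parameters.

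The positive results use Ax's theorem on the transcendence of exponentials in place of phylogenetic invariants.
\end{abstract}

\maketitle

\section{Introduction}

Under a covarion model, a site in a biological sequence belongs at each moment to one of several rate classes, and it may change class as it descends through an evolutionary tree. Only its base is observed at the leaves. Adding classes makes the model more flexible, but with enough of them two different trees may predict the same data. The tree is then not \emph{identifiable}, and no amount of sequence will recover it.

For the on/off model of Tuffley and Steel \cite{TS}, and for its extensions to $m$ classes, Allman and Rhodes \cite{AR06} proved generic identifiability of the tree whenever $m$ is less than the number $\kappa$ of bases. Their proof examines four taxa at a time. It rests on the fact that a certain $\kappa^2\times\kappa^2$ matrix of probabilities has rank at most $m\kappa$, which says nothing once $m\ge\kappa$. They asked about Galtier's site-specific rate variation (SSRV) model \cite{Gal} for DNA with four or more classes, and about the Tuffley--Steel model with $\kappa=2$.

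They later identified the numerical parameters of the scaled covarion model for $m\le\kappa$, on a known tree with at least seven leaves \cite{AR09}. For mixtures, in which sites never change class, Rhodes and Sullivant \cite{RS} allowed $m<\kappa^{\lceil n/4\rceil-1}$ classes on $n$ taxa, which is a gain only on larger trees. Examples of non-identifiability are also known for mixtures, with an unrestricted distribution of rates \cite{SSH} or with separate edge lengths in each class \cite{SV,MS,MMS}. We know of no published result that locates the limit on $m$ for a covarion model on four taxa.

\medskip

Here we locate it, for $\kappa\ge4$. In Section \ref{sec:pos} we prove that the scaled covarion model, with arbitrary reversible switching, generically identifies the tree if $m\le(\kappa-1)(\kappa-2)$. This raises the number of classes from $3$ to $6$ for DNA, and from $19$ to $342$ for proteins. In Section \ref{sec:neg} we construct, for $m\ge60\kappa^2$, an open set of parameters on which the four-taxon tree is not identifiable. So the bound of \cite{AR06} can be improved by a factor of order $\kappa$, and on four taxa by no more.

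In Section \ref{sec:ssrv} we keep Galtier's switching process but let the class rates and frequencies be free. The four-taxon tree is then generically identifiable exactly when
$$m\le \tfrac12\left((\kappa-1)^4+4(\kappa-1)^3+5(\kappa-1)\right)-2,$$
which is $100$ for DNA. Section \ref{sec:two} shows that two classes are already too many for the Tuffley--Steel model with two equally frequent bases. The positive results pass to binary trees with any number of leaves. The negative ones concern four taxa.

As in \cite{AR09}, \emph{generic} means outside a set of Lebesgue measure zero. This is weaker than the meaning in \cite{AR06}, where the exceptions lie on a proper analytic subvariety. Failure on an open set rules out generic identifiability in either sense.

\medskip

The positive results use the fact that the Markov matrices are exponentials. If two trees gave overlapping models, a theorem of Ax \cite{Ax} would let us vary the exponentials independently of their exponents without losing the overlap. A rank computation shows that this is impossible. The negative results come from studying the models near the star tree.

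\section{The scaled covarion model and its submodels}\label{sec:model}

Let $Q$ be a reversible $\kappa\times\kappa$ rate matrix with positive off-diagonal entries and stationary distribution $\pi$. Class $j\in[m]$ has rate $r_j>0$ and frequency $w_j>0$. Switching is governed by a rate matrix $S$ with off-diagonal entries $S_{jj'}=W_{jj'}/w_j$, where $W_{jj'}=W_{j'j}>0$. The pair (class, base) evolves along the tree with rate matrix
$$\diag(r)\otimes Q+S\otimes I,$$
starting from $w\otimes\pi$, and the bases at the leaves are observed. This is the \emph{scaled covarion model} of \cite{AR09}.

The \emph{free SSRV model} is the submodel with $W_{jj'}=\nu w_jw_{j'}$, so that a site draws a new class from $w$ at rate $\nu$. Galtier's original model also makes $w$ uniform and takes $r$ from a discretized $\Gamma$ distribution. The \emph{Tuffley--Steel model} has two classes, one of which has rate zero.

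The topology is \emph{generically identifiable} if, for almost all parameters on each tree, the same model does not produce that distribution on any other tree. The competing parameters may be non-generic, and may include zero rates, switching rates or edge lengths. Identifiability \emph{fails on an open set} if a non-empty open set of parameters on one tree gives distributions that also arise on a second tree, with positive edge lengths and switching rates on both.

By relabeling leaves, it suffices to compare $T=ab|cd$ with $T'=ac|bd$. We name pendant edges after their leaves and call the internal edge $o$. Edge lengths are $t_e$, and $\ell_{ee'}$ is the distance between leaves $e$ and $e'$. Primes on parameters and maps refer to $T'$.

\subsection*{Coordinates}

Put $k=\kappa-1$. Let $f_0=1,f_1,\dots,f_k$ be eigenfunctions of $Q$, orthonormal with respect to $\pi$, with eigenvalues $-\mu_i$, where $0=\mu_0<\mu_1\le\dots\le\mu_k$. We call $(\pi,f_1,\dots,f_k)$ a \emph{frame}, and write
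$$B(i_1,\dots,i_s)=\mathbb E_\pi(f_{i_1}\cdots f_{i_s}).$$
As in \cite{AAR}, we expand distributions in this basis. For $x\in\{0,\dots,k\}^4$, let $p_x$ be the expectation of $\prod_e f_{x_e}$, with each factor evaluated at the base observed at leaf $e$.

Let $H_i=\mu_i\diag(r)-S$. The rate matrix sends $g\otimes f_i$ to $-(H_ig)\otimes f_i$, as noted in \cite{GJM}. For a leaf $e$, set
$$y_j(e,i)=(\exp(-t_eH_i)\one)_j,$$
so that $y_j(e,0)=1$. Let $u_j=y_j(a,\cdot)\otimes y_j(b,\cdot)$ and $v_j=y_j(c,\cdot)\otimes y_j(d,\cdot)$. Expanding products of eigenfunctions at the internal vertices of $T$ gives
\begin{multline}\label{eq:p}
p_x=\sum_{l=0}^k B(x_a,x_b,l)B(l,x_c,x_d)\\
\times\sum_{j,j'}w_j\,u_j(x_a,x_b)\,\exp(-t_oH_l)_{jj'}\,v_{j'}(x_c,x_d).
\end{multline}
We regard $x_e$ as a label on the pendant edge $e$, and $l$ as a label on $o$.

The coordinate $p_x$ vanishes if $x$ has exactly one non-zero entry, or exactly two that differ. Let $\mathcal I$ be the set of all other $x$. It consists of $x=0$, where $p_0=1$, and of
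$$N=6k+4k^3+k^4$$
further indices. These are the \emph{pair}, \emph{triple} and \emph{full} coordinates, with two, three and four non-zero entries. A frame is \emph{regular} if $B(x)\ne0$ for all $x\in\mathcal I$.

\begin{lem}\label{lem:frame}
Almost every frame is regular. If the $\mu_i$ are distinct and the edge lengths are positive, then all parameters giving the same distribution, on any tree, have the same frame up to signs.
\end{lem}

\begin{proof}
Frames correspond to orthogonal matrices $(\sqrt{\pi_s}f_i(s))$ with positive first column. They form a manifold with two components, exchanged by a change of sign. Give one base frequency $\epsilon$, let the others have equal frequencies, and choose the frame so that every $f_i$, $i\ge1$, equals $\sqrt{(1-\epsilon)/(k\epsilon)}$ at the rare base. As $\epsilon\to0$, $B(x)\to\infty$ for all triple and full $x$. Since $B(x)=1$ on the rest of $\mathcal I$, analyticity gives the first claim.

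The conditional expectation operator from one leaf to another has eigenfunctions $f_i$ and eigenvalues $\mathbb E\,e^{-\mu_i\tau}$, where $\tau$ is the integral of the rate along the path between them. These eigenvalues strictly decrease with $i$. The operator therefore determines the $f_i$, in order, up to sign.
\end{proof}

Where the $\mu_i$ are distinct, the frame and $\mu$ are local coordinates for $(\pi,Q)$. By Fubini's theorem, we may prove generic identifiability with a regular frame held fixed. After rescaling and ordering the classes, $\mu_k=1$ and $r_1\le\dots\le r_m=1$. Let $\theta$ denote the remaining parameters, and $M$ their number. Thus
$$M=2m+k+2+\tbinom m2\qquad\text{or}\qquad M=2m+k+3$$
for the scaled and free SSRV models, respectively. Write $\Phi(\theta)=(p_x)_{x\in\mathcal I}$, and let $J$ be its Jacobian matrix.

\subsection*{Exponents}

Near a generic $\theta$, each $H_i$ with $i\ge1$ has distinct positive eigenvalues $\lambda_{i1},\dots,\lambda_{im}$. The eigenvalues and spectral projections of all the $H_i$ are algebraic functions of $\theta$ that do not involve $t$. The \emph{exponents} of the model are
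\begin{itemize}
\item the functions $\lambda_{ih}t_e$ with $h\in[m]$, which form \emph{block $(i,e)$}, for $i\in[k]$ and each of the five edges $e$;
\item the functions $\lambda t_o$ with $\lambda$ a non-zero eigenvalue of $H_0$, which form \emph{block $0$}.
\end{itemize}
Substituting spectral decompositions into \eqref{eq:p} gives $\Phi(\theta)=G(\theta,\alpha(\theta))$. Here $\alpha$ is the list of exponents, and $G$ is a polynomial in the $e^{-\alpha_s}$ whose coefficients are algebraic in $\theta$. For a constant array $q$ indexed by the exponents, put
$$\xi_q=\sum_s q_s\frac{\partial G}{\partial\alpha_s}(\theta,\alpha(\theta)).$$
For a pendant edge $e$, block $(i,e)$ contributes to $\xi_q$ only where $x_e=i$. Block $0$ contributes only where $x_a=x_b\ne0$ and $x_c=x_d\ne0$. The pair coordinate with label $i$ at leaves $e,e'$ is
\begin{equation}\label{eq:pair}
\sum_{h=1}^m\gamma_{ih}\exp(-\lambda_{ih}\ell_{ee'}),
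\end{equation}
where $\gamma_{ih}=w^T\Pi_{ih}\one$ and $\Pi_{ih}$ is the spectral projection.

\subsection*{The model without switching}

The spectral data of $H_1,\dots,H_k$ continue analytically along every path in the complex parameter space that avoids their discriminants and the hyperplanes $w_j=0$. The complement of these hypersurfaces is connected, and contains the generic points with $W=0$. There, after renumbering eigenvalues, $\lambda_{ij}=\mu_ir_j$ and $\gamma_{ij}=w_j$. Hence the $\lambda_{ih}$ are linearly independent over $\Q$, and no $\gamma_{ih}$ vanishes identically. In the same way, lower bounds on generic ranks may be checked at $W=0$.

For a $k\times5$ array $\beta$, let $P(\beta)$ be the vector \eqref{eq:p} for a single class, with $\exp(-t_eH_i)$ replaced by $\exp(-\beta_{ie})$ for $i\ge1$. Write $P_j=P(r_j\mu\otimes t)$, let $\partial_\beta P_j$ be the directional derivative of $P$ at this point, and put $\dot P_j=\partial_{\mu\otimes t}P_j$. At $W=0$ we have $\Phi=\sum w_jP_j$. Apart from block $0$, we also have $\xi_q=\sum w_j\partial_{q_j}P_j$, where the $k\times5$ array $q_j$ is the part of $q$ belonging to class $j$.

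Let $K_{jj'}=\partial\Phi/\partial W_{jj'}$ at $W=0$. To first order in $W$ there is at most one switch on the tree. Integrating over its position shows that $K_{jj'}+(\sum_et_e)(P_j+P_{j'})$ has $x$-coordinate
\begin{equation}\label{eq:K}
\sum_lB(x_a,x_b,l)B(l,x_c,x_d)\sum_e
\frac{z_{je}-z_{j'e}}{\mu_{(e)}(r_{j'}-r_j)}
\left(z_j^{e-}z_{j'}^{e+}+z_{j'}^{e-}z_j^{e+}\right).
\end{equation}
Here $(e)$ is the label of edge $e$, and $z_{je}=\exp(-\mu_{(e)}r_jt_e)$. The factors $z_j^{e\pm}$ are the products of these quantities over the edges on the two sides of $e$. The fraction is read as $t_e$ if the label is $0$.

Finally, let $\mathcal S=\mu\otimes\R^5+\R^k\otimes t$, a space of dimension $k+4$. For the scaled model at $W=0$, the span of $\Phi$ and the columns of $J$ is that of the $M+1$ vectors
\begin{equation}\label{eq:list}
P_j,\qquad \dot P_j,\qquad \sum_jw_jr_j\partial_\beta P_j,\qquad K_{jj'}\quad(j>j'),
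\end{equation}
where $\beta$ runs over a basis of $\mathcal S$ modulo $\mu\otimes t$. For the free SSRV model, the $K_{jj'}$ are replaced by the single vector $\sum w_jw_{j'}K_{jj'}$. Since $p_0=1$, the rank of $J$ is one less than the rank of this list.

\section{A necessary condition for two models to overlap}\label{sec:ax}

We use the following theorem of Ax \cite[Theorem 3]{Ax}. Let $L$ be a field of characteristic zero, and $\Delta$ a set of derivations of $L$ with field of constants $C$. Suppose $g_1,\dots,g_s\in L$ are linearly independent over $\Q$ modulo $C$, and $z_1,\dots,z_s\in L^\times$ satisfy $Dz_l=z_lDg_l$ for all $D\in\Delta$. Then
$$\operatorname{trdeg}_CC(g,z)\ge s+\operatorname{rank}(Dg_l)_{D,l}.$$

Let $F$ be the field of germs of meromorphic functions of $\theta$ at a point. We call an element of $F$ \emph{algebraic} if it is algebraic over $\C(\theta)$.

\begin{lem}\label{lem:ax}
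Let $g_1,\dots,g_s\in F$ be holomorphic.
\begin{enumerate}
\item[(i)] If $\varphi:F\to\Q$ is $\Q$-linear and vanishes on $\C$, then some derivation $D$ of $F$ over $\C$ satisfies $De^{g_l}=(Dg_l+\varphi(g_l))e^{g_l}$ for all $l$.
\item[(ii)] If the $g_l$ are algebraic and distinct modulo $\C$, then the $e^{g_l}$ are linearly independent over the algebraic elements of $F$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The required identity is preserved by rational linear combinations and by adding constants. So assume the $g_l$ are independent modulo $\C$. Let $L=\C(g,e^g)$, of transcendence degree $\tau$. Its derivations over $\C$ form an $L$-space of dimension $\tau$. Let $\Delta$ be the kernel of the linear map
$$D\mapsto (e^{-g_l}De^{g_l}-Dg_l)_l\in L^s.$$
The partial derivatives in $\theta$, restricted to $L$, are $F$-linear combinations of elements of $\Delta$. Hence the constants of $\Delta$ are $\C$. An element of $\Delta$ is determined by its values on the $g_l$, so Ax's theorem gives $\tau\ge s+\dim\Delta$. The map is therefore onto. Choose a preimage of $(\varphi(g_l))_l$ and extend it to $F$.

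(ii) Choose a basis, modulo $\C$, of the additive group generated by the $g_l$ and the coordinates of $\theta$. Ax's theorem, applied with the partial derivatives, shows that the exponentials of this basis are algebraically independent over $\C(\theta)$. Up to constants, the $e^{g_l}$ are distinct Laurent monomials in them.
\end{proof}

\begin{lem}\label{lem:overlap}
Fix a regular frame. Suppose $J$ has generic rank $M$, and $\Phi(\theta)$ lies in the image of $\Phi'$ for a set of $\theta$ of positive measure. Then there is a local analytic diffeomorphism $\theta\mapsto\theta'$, between generic points, with $\Phi(\theta)=\Phi'(\theta')$.

Regard functions of $\theta'$ as elements of $F$. Then $J$ and $J'$ have the same column space over $F$. For every $\varphi$ as in Lemma \ref{lem:ax}, this space contains
$$\xi_q-\xi'_{q'},\qquad\text{where } q=\varphi(\alpha),\quad q'=\varphi(\alpha').$$
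\end{lem}

\begin{proof}
The boundary points and critical points of $\Phi'$ form a null set. Its image has $M$-dimensional Hausdorff measure zero, so the preimage of that image under the generic immersion $\Phi$ is null. The rest of the image of $\Phi'$ is a countable union of $M$-dimensional analytic manifolds, each cut out of an open set by analytic equations. For one of them, these equations hold at $\Phi(\theta)$ on a set of positive measure, and hence on a ball. On a smaller ball, $\theta'=\Phi'^{-1}\Phi(\theta)$ is the required map. Then $J=J'\,\partial\theta'/\partial\theta$, so the column spaces agree.

Apply Lemma \ref{lem:ax}(i) to the negatives of the exponents of both trees. The derivation $D$ obeys the chain rule on algebraic functions of $\theta$, and on algebraic functions of $\theta'$. Applying it to $\Phi(\theta)=\Phi'(\theta')$ therefore gives
$$J\,D\theta+\xi_q=J'\,D\theta'+\xi'_{q'}.\qedhere$$
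\end{proof}

Both of our identifiability proofs end with the same observation. If $\lambda^{(1)},\dots,\lambda^{(4)}$ are eigenvalues of $H_1$, then on $T$ the function
\begin{equation}\label{eq:four}
\lambda^{(1)}\ell_{ab}-\lambda^{(2)}\ell_{ad}-\lambda^{(3)}\ell_{cb}+\lambda^{(4)}\ell_{cd}
\end{equation}
is not constant, because its derivative in $t_o$ is $-\lambda^{(2)}-\lambda^{(3)}<0$.

\section{Identifiability of the tree topology for the scaled covarion model}\label{sec:pos}

To use Lemma \ref{lem:overlap} we must show that the vectors $\xi_q$ are not tangent to the model. We prove this after discarding all coordinates that involve one chosen block. That will let us compare the two trees one block at a time.

For $i\in[k]$, let
$$X(i,a)=\{x\in\mathcal I: x_a\ne i,\text{ and } x_c\ne x_d\text{ if $x$ is full}\}.$$
Blocks $(i,a)$ and $0$ contribute nothing to $\xi_q$ on this set. The sets for the other leaves, and for $T'$, are defined symmetrically.

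\begin{lem}\label{lem:rank}
Consider the scaled model with a regular frame, $k\ge3$ and $m\le k(k-1)$. Restrict all vectors to $X=X(i,a)$. Then $J$ has generic rank $M$. If $q$ is non-zero on some block other than $(i,a)$ and $0$, then $(J\ \ \xi_q)$ has generic rank $M+1$.
\end{lem}

\begin{proof}
It suffices to prove the second claim, and to do so at $W=0$. Number the classes so that $q_1$ has a non-zero entry other than $(i,a)$. We show that $\xi_q$ and the vectors \eqref{eq:list} are independent. They are polynomial in $w$, so we may set $w=(1,0,\dots,0)$. They then fall into two groups:
\begin{enumerate}
\item[(A)] $P_1$, $\partial_{q_1}P_1$, and $\partial_\beta P_1$ for $\beta$ in a basis of $\mathcal S$;
\item[(B)] $P_j$ and $\dot P_j$ for $j\ge2$, and the vectors \eqref{eq:K} for $j>j'\ge1$.
\end{enumerate}

By Lemma \ref{lem:ax}(ii), the functions $\exp(-\mu_lr_jt_e)$ with $l\ge1$ are algebraically independent over $\C(\mu,r,t)$. We may thus treat them as indeterminates. Multiply those with $j\ge2$ and $e$ pendant by $\Lambda$, divide group (B) by $\Lambda^4$, and let $\Lambda\to\infty$. Group (A) is unchanged, and the limit of group (B) vanishes off the full coordinates. It is enough to prove that (A) is independent off the full coordinates, and that the limit of (B) is independent.

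\smallskip
\emph{Group} (A). Only $P_1$ is non-zero at $x=0$. Each pair or triple coordinate of $P$ is a non-zero multiple of a single exponential. Suppose $\partial_\beta P_1$ vanishes on these coordinates of $X$, for some array $\beta$. The pairs with label $l\ne i$ show that row $l$ of $\beta$ is zero. The triple $(l,i,l,0)$ then gives $\beta_{ib}=0$. The pairs among $b,c,d$ with label $i$ give $\beta_{ic}=\beta_{id}=\beta_{io}=0$. So $\beta$ is a multiple of the unit array $E_{ia}$.

It remains to see that $q_1$ and $E_{ia}$ are generically independent modulo $\mathcal S$. Let $(l,e)\ne(i,a)$ index a non-zero entry of $q_1$. Specialize $\mu$ to a unit vector with index outside $\{i,l\}$, which is possible since $k\ge3$. Specialize $t$ to a unit vector with index outside $\{a,e\}$. Reduction modulo $\mathcal S$ now deletes one row and one column, and it retains both entries. This proves the claim.

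\smallskip
\emph{Group} (B). The full coordinates in $X$ form a matrix. Its rows are the $(x_a,x_b)$ with $x_a\ne i$, and its columns are the $(x_c,x_d)$ with $x_c\ne x_d$. There are $k(k-1)$ of each, and the internal label $0$ does not occur. On these coordinates the limit changes only the vectors \eqref{eq:K} with $j'=1$. Up to scale, they become
$$\tilde P_j=(\mu_{x_a}^{-1}+\mu_{x_b}^{-1}+\mu_{x_c}^{-1}+\mu_{x_d}^{-1})P_j,$$
where the product is taken entrywise.

On the internal edge, set the indeterminates with labels $l\ge2$ to zero, and give those with label $1$ distinct non-zero values. Divide coordinate $x$ by $B(x_a,x_b,1)B(1,x_c,x_d)$. Now $P_j$ is a multiple of $u_j\otimes v_j$, whose entries are products of pendant indeterminates.

Next multiply the indeterminates of class $j$ by $\Lambda^j$ on edges $a,b$, and by $\Lambda^{-j}$ on edges $c,d$. This fixes $P_j,\dot P_j,\tilde P_j$. In \eqref{eq:K} with $j>j'\ge2$, the pendant edges contribute terms of degree at most $j-j'$ in $\Lambda$. The internal edge contributes a non-zero multiple of $\Lambda^{2(j-j')}u_j\otimes v_{j'}$, and a term of lower degree. Pass to leading terms, and set $t_c=t_d=0$ in the coefficients. We are left with
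$$u_j\otimes v_{j'}\ \ (j\ge j'\ge2),\qquad (gu_j)\otimes v_j,\qquad (hu_j)\otimes v_j+u_j\otimes(hv_j),$$
where $g(l,l')=\mu_lt_a+\mu_{l'}t_b$ and $h(l,l')=\mu_l^{-1}+\mu_{l'}^{-1}$ act entrywise.

The function $g$ is not constant on the rows, so $u_j$ and $gu_j$ are independent. Each of the other $u_{j'}$ varies independently over a spanning set. As $m\le k(k-1)$, the vectors $u_2,\dots,u_m,gu_j$ are generically independent for each $j$. The same holds for $v_2,\dots,v_m,hv_j$, since $h$ is not constant on the columns when $k\ge3$.

Take a linear relation among the displayed vectors. Reducing the second factor modulo $v_2,\dots,v_m$ shows that the third family does not occur. Reducing the first factor modulo $u_2,\dots,u_m$ then excludes the second family. The first family is independent.
\end{proof}

\begin{thm}\label{thm:pos}
If $\kappa\ge4$ and $m\le(\kappa-1)(\kappa-2)$, then the $4$-leaf tree topology is generically identifiable for the scaled covarion model.
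\end{thm}

\begin{proof}
Suppose not. By Lemmas \ref{lem:frame} and \ref{lem:rank}, Lemma \ref{lem:overlap} applies for some regular frame.

We first claim that every exponent of $T'$ outside block $0$ lies in the $\Q$-span of $\C$ and the exponents of $T$, and so is algebraic. Otherwise some $\varphi$ gives $q=0$, while $q'$ is non-zero outside block $0$. Then $\xi'_{q'}$ lies in the column space of $J'$. This contradicts Lemma \ref{lem:rank} for $T'$, applied with a pendant block that omits one of those non-zero entries of $q'$.

Fix an eigenvalue $\lambda'$ of $H'_1$, with coefficient $\gamma'$ in \eqref{eq:pair}, and fix a leaf $e$. The $\lambda'_{ih}$ are independent over $\Q$ and the edge lengths are independent variables. So there is a $\varphi$ that equals $1$ on $\lambda't'_e$ and vanishes on all other exponents of $T'$. Lemma \ref{lem:overlap} gives
$$\xi_q-\xi'_{q'}=J\zeta\qquad\text{for some }\zeta\in F^M.$$
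On $X(1,e)$ the vector $\xi'_{q'}$ vanishes. By Lemma \ref{lem:rank}, $q$ is supported on blocks $(1,e)$ and $0$. Then $\xi_q$ vanishes on $X(1,e)$ too, and the same lemma gives $\zeta=0$. Hence $\xi_q=\xi'_{q'}$ in \emph{all} coordinates.

Write $q_h$ for the entries of $q$ in block $(1,e)$. For each other leaf $e'$, the pair coordinate with label $1$ now reads
$$\sum_hq_h\gamma_{1h}\exp(-\lambda_{1h}\ell_{ee'})=\gamma'\exp(-\lambda'\ell'_{ee'})\ne0.$$
Take $e\in\{a,c\}$. In both cases $\lambda'(\ell'_{eb}-\ell'_{ed})$ equals $\delta=\lambda'(t'_b-t'_d)$, which is algebraic. Therefore
$$\sum_hq_h\gamma_{1h}\exp(-\lambda_{1h}\ell_{eb})=\sum_hq_h\gamma_{1h}\exp(-\delta-\lambda_{1h}\ell_{ed}).$$
By Lemma \ref{lem:ax}(ii), there are $h,h'$ for which $\lambda_{1h}\ell_{eb}-\lambda_{1h'}\ell_{ed}-\delta$ is constant. Subtracting the results for $e=a$ and $e=c$ makes a function of the form \eqref{eq:four} constant, a contradiction.
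\end{proof}

\section{Non-identifiability for the scaled covarion model}\label{sec:neg}

We now show that the order $\kappa^2$ in Theorem \ref{thm:pos} cannot be improved. Counting parameters is not enough, since two models of full dimension may be disjoint. We will construct a star-tree distribution in the \emph{interior} of the model on $T$.

In this section we drop all normalizations, so that $p_0=\sum w_j$. For a regular frame, put $\hat p_x=p_x/B(x)$. For $y\in\R^{4k}$, let $[y]\in(\R^\kappa)^{\otimes4}$ have entries $\prod_ey(e,x_e)$, where $y(e,0)=1$. Tensors are restricted to $\mathcal I$ when compared with $\hat p$. By \eqref{eq:p}, at $t_o=0$ we have
\begin{equation}\label{eq:star}
\hat p=\sum_jw_j[y_j],
\end{equation}
and, on full coordinates,
\begin{equation}\label{eq:normal}
\frac{\partial\hat p}{\partial t_o}=\sum_{j\ne j'}W_{jj'}\,u_j\otimes(v_{j'}-v_j)-R\sum_jw_jr_j\,u_j\otimes v_j.
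\end{equation}
Here $R$ acts entrywise, and
$$R(x)=-\frac{\langle f_{x_a}f_{x_b},\,Q(f_{x_c}f_{x_d})\rangle_\pi}{\langle f_{x_a}f_{x_b},\,f_{x_c}f_{x_d}\rangle_\pi}.$$

The plan is to make this derivative a sum of $O(\kappa^2)$ rank-one tensors, and to imitate each of them on the star tree with a few extra classes. The first lemma controls $R$. Call $x$ \emph{ordinary} if it is full, $x_a\ne x_b$ and $x_c\ne x_d$.

\begin{lem}\label{lem:Q}
Let $0<\mu^\circ_1<\dots<\mu^\circ_k=k$. There are reversible rate matrices, with positive off-diagonal entries and regular frames, for which $\mu$ is arbitrarily close to $\mu^\circ$ and $R(x)$ is arbitrarily close to $k$ for all ordinary $x$.
\end{lem}

\begin{proof}
Number the bases $0,\dots,k$, and take the unnormalized frequencies $\pi=(1,\epsilon^2,\dots,\epsilon^2,\epsilon^3)$. Put $Q_{s0}=\mu_s^\circ$ for $0<s<k$, and $Q_{ks}=1$ for $0\le s<k$. Define the reverse rates by reversibility, and let the other off-diagonal entries be zero.

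At $\epsilon=0$ this matrix is triangular, with simple eigenvalues $0,-\mu_1^\circ,\dots,-\mu_k^\circ$. For $i\ge1$, its $i$th eigenfunction is supported on $\{i,k\}$ and is non-zero at $k$. Rescaling does not affect $R$, so take $f_i$ analytic in $\epsilon$ with $f_i(k)=1$.

For ordinary $x$, let $g=f_{x_a}f_{x_b}$ and $h=f_{x_c}f_{x_d}$. Both equal $1$ at base $k$, are $O(\epsilon)$ at bases $1,\dots,k-1$, and are $O(\epsilon^2)$ at base $0$. Thus $\langle g,h\rangle_\pi=\epsilon^3+O(\epsilon^4)$, while
$$-\langle g,Qh\rangle_\pi=\sum_{s>s'}\pi_sQ_{ss'}(g(s)-g(s'))(h(s)-h(s'))=k\epsilon^3+O(\epsilon^4).$$
Fix a small $\epsilon$. A further small reversible perturbation makes all rates positive and the frame regular.
\end{proof}

The second lemma says that switching can adjust \eqref{eq:normal} while \eqref{eq:star} stays fixed. We use a standard consequence of Rolle's theorem: a non-zero function $\sum_sg_s(r)e^{c_sr}$, with distinct real $c_s$ and real polynomials $g_s$, has fewer than $\sum_s(1+\deg g_s)$ real zeros, counted with multiplicity.

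\begin{lem}\label{lem:onto}
Take $m_0=4\kappa^2$ classes with distinct rates and all $w_j=1$. Suppose the $4k$ numbers $\mu_it_e$, for $i\ge1$ and $e$ pendant, are linearly independent over $\Q$. At $W=0$, the linear map
$$\Omega\mapsto\Big((dy_j(\Omega))_j,\ \sum_{j\ne j'}\Omega_{jj'}u_j\otimes v_{j'}\Big)\in\R^{4km_0}\times\R^{k^4}$$
is onto. Here $\Omega$ ranges over symmetric matrices with zero diagonal, $dy_j$ is the differential in $W$, and the second component is restricted to full coordinates.
\end{lem}

\begin{proof}
Let $A_{ei}(r)=\exp(-\mu_it_er)$, and let $\mathcal G$ be the span of $1$, $r$ and these $4k$ functions. Integrating over the position of one switch gives
$$\frac{\partial y_j(e,i)}{\partial W_{jj'}}=\frac{A_{ei}(r_j)+(r_{j'}-r_j)\dot A_{ei}(r_j)-A_{ei}(r_{j'})}{\mu_i(r_{j'}-r_j)}.$$
So a linear functional applied to $\partial y_j/\partial W_{jj'}$ has the value $h_j(r_{j'})/(r_{j'}-r_j)$, where $h_j\in\mathcal G$ has a double zero at $r_j$. Moreover $h_j=0$ only for the zero functional. A functional annihilating the image of our map thus gives such $h_j$, and a functional $\psi$ on $\R^{k^4}$, with
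$$h_j(r_{j'})-h_{j'}(r_j)+(r_{j'}-r_j)\,\psi(u_j\otimes v_{j'}+u_{j'}\otimes v_j)=0$$
for all $j,j'$.

Regard this as an identity in $\R^{m_0}\otimes\R^{m_0}$, and reduce both factors modulo $\mathcal G$. The terms in $h$ disappear. View the entries of $u$ and $v$ as functions of the rate. The entries of $u,ru,v,rv$, together with a basis of $\mathcal G$, are $4k^2+4k+2\le m_0$ functions. By the bound on zeros, they are independent on the points $r_j$. The coefficients of $u(x_a,x_b)\otimes rv(x_c,x_d)$ now show that $\psi=0$.

The matrix $(h_j(r_{j'}))$ is therefore symmetric, with rows in $\mathcal G$. So $h_j=\Gamma(r_j,\cdot)$ for a symmetric $\Gamma\in\mathcal G\otimes\mathcal G$. The function $\Gamma(r,r)$ has a double zero at every $r_j$, which gives $8\kappa^2$ zeros. It is a combination of the $8k^2+10k+3$ distinct functions $1,r,r^2,A_{ei},rA_{ei},A_{ei}A_{e'i'}$. All its coefficients must vanish. Hence $\Gamma=0$, and every $h_j=0$.
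\end{proof}

\begin{thm}\label{thm:neg}
If $\kappa\ge4$ and $m\ge60\kappa^2$, then identifiability of the $4$-leaf tree topology fails on an open set for the scaled covarion model.
\end{thm}

\begin{proof}
\emph{Step 1: Classes with prescribed vectors $y$.} Choose $\mu^\circ$ as in Lemma \ref{lem:Q}, together with pendant lengths and $m_0$ \emph{main} classes, so that Lemma \ref{lem:onto} applies with $\mu=\mu^\circ$. Between main classes put $W_{jj'}=\sigma+\Omega_{jj'}$. Write $y_j^\circ,u_j^\circ,v_j^\circ$ for the values at $\Omega=0$. Take $\sigma>0$ so small that the map of Lemma \ref{lem:onto} is still onto at this point, and the $y_j^\circ$ affinely span $\R^{4k}$. The second condition holds at $\sigma=0$ by the bound on zeros.

The other $m-m_0\ge56\kappa^2$ classes are \emph{auxiliary}. Auxiliary class $s$ has rate $1$ and weight $\eta_s$. It switches to main class $j$ at rate $\Lambda g_{sj}$, where $g_s$ is a positive probability vector, and the reverse rate is $\eta_s\Lambda g_{sj}$. For now there is no switching between auxiliary classes. All quantities are analytic in $\eta$ near $0$.

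At $\eta=0$ the main classes are unaffected by the auxiliary ones. Conditioning on the first switch shows that $y_s$ is then an affine function of $g_s$, which tends to $\sum_jg_{sj}y_j$ as $\Lambda\to\infty$. Fix $\Lambda$ so large that this affine map is onto $\R^{4k}$ at $\Omega=0$.

The implicit function theorem now gives open balls $\mathcal O\subset\R^{4k}$ and $\mathcal B\subset\R^{k^4}$, the latter centered at $0$, with the following property. Given $\mu$ near $\mu^\circ$, small $\eta$, a point $Z\in\mathcal B$, and points $y_s\in\mathcal O$, we can choose $\Omega$ and the $g_s$ so that
\begin{itemize}
\item each main class has $y_j=y_j^\circ$;
\item $\sum_{j\ne j'}\Omega_{jj'}u_j^\circ\otimes v_{j'}^\circ=Z$ on full coordinates;
\item each auxiliary class has the prescribed $y_s$.
\end{itemize}
The choice is analytic in these data, and keeps $\sigma+\Omega_{jj'}$ and $g_{sj}$ positive. We solve for $\Omega$ in a fixed complement to the kernel of the surjection above. Then at $\eta=0$ it depends only on $\mu$ and $Z$.

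\smallskip
\emph{Step 2: A derivative of small tensor rank.} Define $Z^*\in\R^{k^4}$ to equal $(R-k)\sum_jr_ju_j^\circ\otimes v_j^\circ$ on ordinary coordinates, and $0$ elsewhere. By Lemma \ref{lem:Q}, we can fix $Q$ so that Step 1 applies to its $\mu$, and $Z^*\in\mathcal B$.

Let $n(Z)\in\R^{\mathcal I}$ be $\partial\hat p/\partial t_o$ at $t_o=0$ and $\eta=0$. By \eqref{eq:normal}, on ordinary coordinates
$$n(Z)=Z-Z^*+\sigma\Big(\sum_ju_j^\circ\Big)\otimes\Big(\sum_jv_j^\circ\Big)+\sum_j\chi_j(Z)[y_j^\circ]$$
for certain scalars $\chi_j(Z)$. The term with $\sigma$ is the tensor product of two $\kappa\times\kappa$ matrices, so it is a sum of $\kappa^2$ tensors of rank at most one.

An index in $\{0,\dots,k\}^4$ that is not ordinary satisfies one of six equations: $x_e=0$ for some leaf $e$, or $x_a=x_b$, or $x_c=x_d$. These indices are therefore covered by $6\kappa^2$ lines, along each of which only one entry of $x$ varies. A tensor supported on such a line has rank at most one.

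Let $\mathcal V$ be spanned by the tensors supported on these lines, the $\kappa^2$ tensors above, and the $[y_j^\circ]$. Then
\begin{equation}\label{eq:mod}
n(Z)\equiv Z-Z^*\pmod{\mathcal V}.
\end{equation}
In particular, $n(Z^*)$ is a linear combination of a list of $11\kappa^2$ tensors of the form $\delta_a\otimes\delta_b\otimes\delta_c\otimes\delta_d$. The list has one tensor for each line, with unit vectors as its three fixed factors, and it includes the other $5\kappa^2$ generators of $\mathcal V$.

\smallskip
\emph{Step 3: Placing the auxiliary classes.} Let $\bar y$ be the center of $\mathcal O$. A tensor $\bigotimes_e\delta_e$ is the coefficient of $h^4$ in the polynomial
$$h\mapsto\bigotimes_e\big(\bar y(e,\cdot)+h\delta_e\big).$$
By interpolation, it is a linear combination of the values at any five distinct points $h$, with coefficients depending only on those points. For small $h$, each value is a multiple of some $[y]$ with $y\in\mathcal O$. Doing this for the whole list gives $55\kappa^2$ points $y_s^*\in\mathcal O$. Put $y_s^*=\bar y$ for the remaining auxiliary classes. Then
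$$n(Z^*)=\sum_s\omega_s[y_s^*]$$
for some real $\omega_s$.

Let $\mathcal T$ be the image of the differential of $(c,y)\mapsto\sum_sc_s[y_s]$ at $y^*$. It is the same for all positive $c$, and it contains every tensor in the list. Differentiating the interpolation formula with respect to one factor $\delta_e$ shows that it contains all tensors supported on each of our lines. So $\mathcal V\subseteq\mathcal T$.

\smallskip
\emph{Step 4: Matching a star tree.} On $T$, put $t_o=\tau$ and $\eta_s=\tau c_s$. By \eqref{eq:star}, the map
$$\Psi(\tau,Z,y,c)=\frac1\tau\Big(\hat p-\sum_j[y_j^\circ]\Big)$$
extends analytically to $\tau=0$, where it equals $n(Z)+\sum_sc_s[y_s]$. Take $C>\max|\omega_s|$ and $c_s^*=C-\omega_s$. Then
$$\Psi(0,Z^*,y^*,c^*)=C\sum_s[y_s^*].$$
By \eqref{eq:mod} and Step 3, the differential in $(Z,y,c)$ is onto at this point. For small $\tau>0$, the model on $T$ therefore attains the value
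$$\hat p^*=\sum_j[y_j^\circ]+\tau C\sum_s[y_s^*]$$
at a point where it is a submersion. It covers a fixed neighborhood of $\hat p^*$ even after we perturb the frame slightly and make the missing switching rates positive.

By \eqref{eq:star} and Step 1, $\hat p^*$ is also produced by the star tree, with $\eta_s=\tau C$ and $y_s=y_s^*$. The positive parameters on $T'$ that are close to these star parameters form a non-empty open set. Each of their distributions arises on $T$.
\end{proof}

\begin{rem}
We have not tried to optimize the constant $60$. The construction uses uneven base frequencies and short internal edges, and it gives no lower bound on the size of the open set.
\end{rem}

\section{The exact threshold for the free SSRV model}\label{sec:ssrv}

With a single switching rate, the relevant ranks can be computed exactly. Let
$$m^*=\tfrac12(k^4+4k^3+5k)-2.$$
This is an integer. Since $M=2m+k+3$, we have $M\le N-1$ when $m\le m^*$, and $M\ge N+1$ otherwise.

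\begin{lem}\label{lem:ssrv}
Consider the free SSRV model with a regular frame, $k\ge3$ and $m\ge2$.
\begin{enumerate}
\item[(i)] If $m\le m^*$ and $q\ne0$, then $(J\ \ \xi_q)$ has generic rank $M+1$.
\item[(ii)] If $m>m^*$, the restriction of $\Phi$ to $t_o=0$ has generic rank $N$.
\item[(iii)] The parameters $\theta$ are algebraic over the field generated over $\C$ by the exponents.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Work at $\nu=0$. Block $0$ has the single exponent $\nu t_o$. At $x=(i,i,l,l)$, its contribution to $\xi_q$ is a constant multiple of $\sum_{j>j'}w_jw_{j'}(u_j-u_{j'})(v_j-v_{j'})$.

If some $q_j$ is non-zero, number the classes so that $q_1\ne0$. Put $w=(1-\eta,\eta,0,\dots,0)$ in $\xi_q$ and in \eqref{eq:list}. Divide the switching vector by $\eta$, do the same to $\xi_q$ if all $q_j$ vanish, and let $\eta\to0$. We obtain $P_j,\dot P_j$ for $j\ge3$, together with
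\begin{equation}\label{eq:two}
P_1,\quad \partial_\beta P_1\ (\beta\text{ in a basis of }\mathcal S),\quad P_2,\quad\dot P_2,\quad K_{21},\quad\xi.
\end{equation}
Either $\xi=\partial_{q_1}P_1$, or $\xi$ is non-zero and supported on full coordinates. We show that \eqref{eq:two} is independent on the pair coordinates together with $x=0$, omitting $\xi$ in the second case.

Identify the pair coordinates with $\R^k\otimes\R^6$. The distance vector $\ell$ lies in the hyperplane $\mathcal D\subset\R^6$ given by $\ell_{ac}+\ell_{bd}=\ell_{ad}+\ell_{bc}$, and $t\mapsto\ell$ is an isomorphism onto $\mathcal D$. Divide all vectors entrywise by $P_1$, and put $\rho=r_1-r_2$. The $\partial_\beta P_1$ now span $\mu\otimes\mathcal D+\R^k\otimes\ell$, and $\partial_{q_1}P_1$ becomes a constant non-zero $\tilde q\in\R^k\otimes\mathcal D$. With functions and powers taken entrywise,
\begin{gather*}
P_2=e^{\rho\mu\otimes\ell},\qquad \dot P_2=-(\mu\otimes\ell)e^{\rho\mu\otimes\ell},\\
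K_{21}=2\int_0^\ell e^{\rho\mu s}\,ds-\ell(1+e^{\rho\mu\ell})=-\tfrac16\rho^2\mu^2\otimes\ell^3+O(\rho^3).
\end{gather*}
Modulo $P_1$ and $\mu\otimes\ell$, the span of $P_2,\dot P_2$ tends to that of $\mu^2\otimes\ell^2,\mu^3\otimes\ell^3$ as $\rho\to0$. Only $P_1$ then remains non-zero at $x=0$. So suppose that
$$c_1\mu^2\otimes\ell^2+c_2\mu^3\otimes\ell^3+c_3\mu^2\otimes\ell^3+c_4\tilde q\in\mu\otimes\mathcal D+\R^k\otimes\ell.$$

If $t_a\ne t_b$ and $t_c\ne t_d$, strict convexity gives $\ell^3\notin\mathcal D$. Reducing the second factor modulo $\mathcal D$ shows that $c_2=0$. Since $k\ge3$, a fixed non-zero vector lies outside $\langle\mu,\mu^2\rangle$ for generic $\mu$. Hence $\tilde q$ is generically non-zero in $(\R^k/\langle\mu,\mu^2\rangle)\otimes(\R^6/\langle\ell\rangle)$, and $c_4=0$. It follows that $c_1\ell^2+c_3\ell^3\in\langle\ell\rangle$. As $\ell$ has three distinct non-zero entries, $c_1=c_3=0$.

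We now add the other classes one at a time. Take the $\mu_it_e$ independent over $\Q$. The coordinates of the curve $r\mapsto P(r\mu\otimes t)$ are exponential sums with disjoint sets of exponents, and their values $B(x)$ at $r=0$ are non-zero. So the curve spans $\R^{\mathcal I}$. In any quotient of dimension at least two, its position and velocity are therefore independent for generic $r$, since otherwise it would lie on a line through the origin. Each new class thus raises the rank by two, or fills the space. There are $M+2\le N+1$ vectors in all, so they are independent.

(ii) Repeat the argument with $t_o=0$, omitting $\xi$ and the derivative in $t_o$. The remaining steps need only generic pendant lengths. There are now $M\ge N+1$ vectors, and they span $\R^{\mathcal I}$.

(iii) It suffices to find a point where the differential of the exponents is injective. Use $n=\nu w$ in place of $(\nu,w)$, so that $\nu=\sum n_j$ and $H_i=\mu_i\diag(r)+\nu I-\one n^T$. At $n=0$,
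$$d\lambda_{ij}=d(\mu_ir_j)+d\nu-dn_j.$$
On a tangent vector annihilating all exponents, $d(\nu t_o)=0$ gives $d\nu=0$. The other exponents give
$$\frac{d\mu_i}{\mu_i}+\frac{dr_j}{r_j}+\frac{dt_e}{t_e}=\frac{dn_j}{\mu_ir_j}.$$
Comparing two values of $i$ shows that $dn_j/r_j$ does not depend on $j$. As $\sum dn_j=0$, all $dn_j$ vanish. The normalizations $\mu_k=r_m=1$ then force $dt$, $d\mu$ and $dr$ to vanish.
\end{proof}

\begin{thm}\label{thm:ssrv}
Let $\kappa\ge4$. For the free SSRV model, the $4$-leaf tree topology is generically identifiable if and only if $m\le m^*$. If $m>m^*$, an open set of parameters gives distributions that arise on all three trees. In particular, the threshold is $100$ for $\kappa=4$, and $78{,}924$ for $\kappa=20$.
\end{thm}

\begin{proof}
Theorem \ref{thm:pos} covers $m=1$. Let $2\le m\le m^*$, and suppose generic identifiability fails, so that Lemma \ref{lem:overlap} applies. By Lemma \ref{lem:ssrv}(i) for $T'$, every $\varphi$ that vanishes on the exponents of $T$ also vanishes on those of $T'$. The exponents of $T'$ are therefore algebraic. By Lemma \ref{lem:ssrv}(iii), so are $\theta'$ and the $\gamma'_{ih}$.

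Fix an eigenvalue $\lambda'$ of $H'_1$. Equate the pair coordinates \eqref{eq:pair} of the two trees, and apply Lemma \ref{lem:ax}(ii). For each pair of leaves, $\lambda'\ell'_{ee'}$ differs by a constant from some $\lambda_{1h}\ell_{ee'}$. Since $\ell'_{ab}-\ell'_{ad}-\ell'_{cb}+\ell'_{cd}=0$, a function of the form \eqref{eq:four} is constant. This is a contradiction.

If $m>m^*$, Lemma \ref{lem:ssrv}(ii) gives positive star-tree parameters at which the map is a submersion onto $\{p_0=1\}$. On each of the three trees, for all small $t_o>0$ and all nearby frames, the model covers a fixed neighborhood of their image.
\end{proof}

\begin{cor}
Let $\kappa\ge4$ and $n\ge4$. Binary tree topologies on $n$ taxa are generically identifiable for the scaled covarion model if $m\le(\kappa-1)(\kappa-2)$, and for the free SSRV model if $m\le m^*$.
\end{cor}

\begin{proof}
A binary tree is determined by its induced quartets. The marginal distribution on four taxa is that of the same model on the induced quartet. Its edge lengths depend on the original ones through a linear surjection, so the finitely many exceptional sets pull back to null sets.
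\end{proof}

\begin{rem}
Galtier's choice of uniform frequencies and $\Gamma$ rates is a null subset of the free SSRV model. Theorem \ref{thm:ssrv} does not by itself decide identifiability for that subfamily.
\end{rem}

\section{Non-identifiability for the two-base Tuffley--Steel model}\label{sec:two}

For $\kappa\ge3$, the argument in \cite{AR06} for the Tuffley--Steel model works for every fixed $Q$ with positive rates, including the fully symmetric one. We show that in this form it does not extend to $\kappa=2$. The reason is that three trees meet along a hypersurface, which has only two sides.

\begin{thm}\label{thm:two}
For the Tuffley--Steel model with $\kappa=2$ and $\pi=(\frac12,\frac12)$, identifiability of the $4$-leaf tree topology fails on an open set of edge lengths and switching rates.
\end{thm}

\begin{proof}
Here $\mu_1=1$, $r=(0,1)$ and $W_{12}=\nu w_1w_2$. The triple coordinates vanish, leaving six pair coordinates and one full coordinate. Write $\vartheta=(t_a,t_b,t_c,t_d,w_1,\nu)$. The three trees give analytic maps $\Phi_h(\vartheta,t_o)\in\R^7$, $h=1,2,3$, which agree at $t_o=0$. Let $n_h=\partial\Phi_h/\partial t_o$ there.

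We compute two ranks at $\nu=t_o=0$. With $f(\ell)=w_1+w_2e^{-\ell}$, the coordinates for $\nu=0$ are the $f(\ell_{ee'})$ and $f(t_a+t_b+t_c+t_d)$. Divide each coordinate of each derivative by the corresponding value of $f'$. The derivative in a pendant length becomes the indicator of the coordinates involving that leaf. The vector $n_h$ becomes the indicator of the four pairs separated by the $h$th split.

These seven vectors are independent. In a relation among them, the full coordinate shows that the pendant coefficients sum to zero. Adding the coordinates of two complementary pairs then shows that the coefficients of any two $n_h$ sum to zero. So these coefficients vanish, and hence so do the others.

Next, the star map $\vartheta\mapsto\Phi_h(\vartheta,0)$ has generic rank $6$. On pair coordinates, the rescaled derivatives in $w_1$ and $\nu$ are non-zero multiples of
$$e^\ell-1\qquad\text{and}\qquad2(e^\ell-1)-\ell(e^\ell+1).$$
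For a pendant derivative, and for an affine function of $\ell$, the sum over two complementary pairs is the same for all three splits. If the rank were below $6$, this would also hold for some non-zero function $(c_1+c_2\ell)e^\ell$. The complementary distances for split $h$ are $s\pm x_h$, where $s,x_1,x_2,x_3$ are independent linear forms in the pendant lengths. So
$$(c_1+c_2s)\cosh x_h+c_2x_h\sinh x_h$$
would not depend on $h$. This is impossible for generic $x_h$, because $1$, $\cosh x$ and $x\sinh x$ are linearly independent functions.

Together, the two computations show that some $\Phi_h$ has a Jacobian determinant that is not identically zero on $t_o=0$. Permuting the leaves gives the same for all three. Choose a positive $\vartheta$ at which none of the three determinants vanishes.

Near $(\vartheta,0)$, each $\Phi_h$ is a diffeomorphism. All three send $\{t_o=0\}$ onto the same germ of a hypersurface in $\R^7$, and each sends $\{t_o>0\}$ onto one of its two sides. Two of them use the same side, so their images share an open set.
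\end{proof}

\begin{rem}
Theorem \ref{thm:two} concerns equal base frequencies. With unequal frequencies the triple coordinates no longer vanish, and the theorem makes no claim about that case.
\end{rem}

\begin{thebibliography}{MMS08}

\bibitem[AAR08]{AAR}
E.~S. Allman, C.~An\'e, and J.~A. Rhodes.
Identifiability of a Markovian model of molecular evolution with gamma-distributed rates.
{\em Adv. in Appl. Probab.}, 40:229--249, 2008.

\bibitem[AR06]{AR06}
E.~S. Allman and J.~A. Rhodes.
The identifiability of tree topology for phylogenetic models, including covarion and mixture models.
{\em J. Comput. Biol.}, 13:1101--1113, 2006. {\tt arXiv:q-bio/0511009}.

\bibitem[AR09]{AR09}
E.~S. Allman and J.~A. Rhodes.
The identifiability of covarion models in phylogenetics.
{\em IEEE/ACM Trans. Comput. Biol. Bioinform.}, 6:76--88, 2009.

\bibitem[Ax71]{Ax}
J.~Ax.
On Schanuel's conjectures.
{\em Ann. of Math. (2)}, 93:252--268, 1971.

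\bibitem[Gal01]{Gal}
N.~Galtier.
Maximum-likelihood phylogenetic analysis under a covarion-like model.
{\em Mol. Biol. Evol.}, 18:866--873, 2001.

\bibitem[GJM04]{GJM}
N.~Galtier and A.~Jean-Marie.
Markov-modulated Markov chains and the covarion process of molecular evolution.
{\em J. Comput. Biol.}, 11:727--733, 2004.

\bibitem[MMS08]{MMS}
F.~A. Matsen, E.~Mossel, and M.~Steel.
Mixed-up trees: the structure of phylogenetic mixtures.
{\em Bull. Math. Biol.}, 70:1115--1139, 2008.

\bibitem[MS07]{MS}
F.~A. Matsen and M.~Steel.
Phylogenetic mixtures on a single tree can mimic a tree of another topology.
{\em Syst. Biol.}, 56:767--775, 2007.

\bibitem[RS12]{RS}
J.~A. Rhodes and S.~Sullivant.
Identifiability of large phylogenetic mixture models.
{\em Bull. Math. Biol.}, 74:212--231, 2012.

\bibitem[SSH94]{SSH}
M.~A. Steel, L.~A. Sz\'ekely, and M.~D. Hendy.
Reconstructing trees when sequence sites evolve at variable rates.
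{\em J. Comput. Biol.}, 1:153--163, 1994.

\bibitem[\v SV07]{SV}
D.~\v Stefankovi\v c and E.~Vigoda.
Phylogeny of mixture models: robustness of maximum likelihood and non-identifiable distributions.
{\em J. Comput. Biol.}, 14:156--189, 2007.

\bibitem[TS98]{TS}
C.~Tuffley and M.~Steel.
Modeling the covarion hypothesis of nucleotide substitution.
{\em Math. Biosci.}, 147:63--91, 1998.

\end{thebibliography}

\end{document}
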